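\documentclass[final]{siamltex}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{remark}[theorem]{Remark}
\newcommand{\p}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\id}{{\mathbf 1}}
\newcommand{\Var}{{\rm Var}}

\title{A Critical Risk Tolerance for Time-Inconsistent Mean--Variance Portfolio Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the open-loop mean--variance equilibrium of Hu, Jin and Zhou for an investor whose
risk tolerance is $\mu$ times her wealth. The market is complete, the interest rate is
deterministic and nonnegative, and the risk premium is random. We ask how the equilibrium depends
on $\mu$. The answer changes at a universal constant $\mu^*\in[12,15]$, the first zero of the
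solution to an explicit differential equation. For bounded risk premia and $\mu<\mu^*$, we bound
the elasticity of expected terminal wealth with respect to $\mu$ from below, uniformly in the
market and the horizon. At zero interest the bound is optimal. It is also negative, so that more
risk tolerance can mean less expected return. For $\mu\ge\mu^*$ no such bound exists. The same
constant governs uniqueness in arbitrage-free markets whose risk premium only has a square
integrable supremum. If $\mu<\mu^*$, there is at most one equilibrium with nonnegative wealth.
For every $\mu>\mu^*$, some market has a continuum of them, all of finite variance.
\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{A Critical Risk Tolerance}{A Critical Risk Tolerance}

\section{Introduction}

A mean--variance investor is described by one number, the weight she gives to the mean. If she can
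commit to a strategy, this number selects a point on the efficient frontier, and a larger weight
selects a larger expected return \cite{ZL}. If she cannot commit, she follows an equilibrium of the
game among her successive selves; see \cite{HZ} for a survey. An equilibrium need not be efficient,
and in other models it can be worse for all the selves than some other plan \cite{Zhang}.
It is therefore not clear that the weight keeps its usual meaning.

When the weight is constant, it does: the equilibrium position is proportional to the weight
\cite{BC,Cz}. Bj\"ork, Murgoci and Zhou \cite{BMZ} argue that the weight should instead be a
multiple $\mu$ of current wealth. Hu, Jin and Zhou \cite{HJZ} construct an open-loop equilibrium of
that model for every bounded random risk premium, by means of a quadratic backward stochastic
differential equation (BSDE). They prove its uniqueness in \cite{HJZ2}. Wang \cite{Wang} gives
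another proof, again for bounded coefficients, and Yan and Wong \cite{YW} study open-loop equilibria
under stochastic volatility. The parameter $\mu$ enters the BSDE of \cite{HJZ} nonlinearly, and we
know of no study of its effect for a general risk premium.

In this paper we ask: {\it does a more risk tolerant investor earn more, and how strongly can the
equilibrium react to a change in $\mu$?} Let $m(\mu)$ be the expected gross return in equilibrium.
Let $\mu^*$ be the first zero of the solution to
\begin{equation}\label{chi}
y\chi'=(2\chi-1)(1-\chi)-\tfrac12\,y\chi^3,\qquad \chi(0)=1,
\end{equation}
and put
\begin{equation}\label{phi}
\varphi(y)=y\exp\Big(-\int_0^y\frac{1-\chi(s)}{s\chi(s)}\,ds\Big),\qquad 0\le y<\mu^*.
\end{equation}
We prove that $12\le\mu^*\le15$. (Numerical integration, which we do not use, gives
$\mu^*\approx13.6$.) For $\mu<\mu^*$, any bounded risk premium, any deterministic nonnegative
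interest rate and any horizon, we show that
$$1-\frac{m\,\varphi(\mu/m)}{\varphi(\mu)}\ \le\ \frac{\mu\,m'(\mu)}{m(\mu)}\ <\ 1 .$$
At zero interest the left side is the exact infimum over all such markets with a given return
$m>1$, and it is negative. For $\mu\ge\mu^*$ the infimum over all such markets is $-\infty$
(Theorem \ref{main1}).

We then drop the boundedness of the risk premium, and assume only that its supremum is square
integrable and that an equivalent martingale measure exists. Among strategies with nonnegative
wealth, the uniqueness theorem of \cite{HJZ2} extends to all these markets when $\mu<\mu^*$.
It fails for every $\mu>\mu^*$, in a market where the supremum of the risk premium has an
exponential moment (Theorem \ref{main2}). We do not decide uniqueness at $\mu=\mu^*$.

We obtain the sharp bound from a function that gives a supermartingale in every market at once.
This is the method of Burkholder \cite{Bu}. The function $\varphi$ also plays the role of the change
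of variable in Kobylanski's comparison theorem for quadratic BSDEs \cite{Ko}. The extremal markets
are analysed with two classical tools, Doob's $h$-transform and Sturm's comparison argument.

Section \ref{setting} states the model, and Section \ref{charac} characterizes equilibria.
Section \ref{critical} derives and studies (\ref{chi}). Sections \ref{bounded} and \ref{unbounded}
treat bounded and unbounded risk premia respectively, and Section \ref{concl} lists open questions.

\section{Problem Setting}\label{setting}

Let $W$ be a $d$-dimensional Brownian motion on $[0,T]$, let $(\cF_t)$ be its augmented
filtration, and write $\E_t=\E[\,\cdot\,|\cF_t]$. A dot denotes the scalar product and a prime
denotes a derivative. We put
$\cE_t(\beta)=\exp(\int_0^t\beta\cdot dW-\frac12\int_0^t|\beta|^2ds)$.

A {\it market} consists of a bounded deterministic interest rate $r\ge0$ and a progressively
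measurable risk premium $\theta$ with values in $\R^d$ such that
\begin{equation}\label{H}
\theta^*:=\sup_{t\le T}|\theta_t|\in L^2(\p),\qquad \cE(-\theta)\mbox{ is a martingale}.
\end{equation}
The market is {\it bounded} if $\theta$ is essentially bounded. Define $d\Q=\cE_T(-\theta)\,d\p$ and
$W^\Q=W+\int_0^\cdot\theta\,ds$, and let $\cE^\Q$ be the stochastic exponential with respect to $W^\Q$.

A strategy $u$ generates the wealth process
$$dX_s=r_sX_s\,ds+u_s\cdot(\theta_s\,ds+dW_s),\qquad X_0=x_0>0 .$$
We call $u$ {\it admissible} if it is progressively measurable, $\E\int_0^T|u|^2ds<\infty$,
$\E\sup_sX_s^2<\infty$, and $e^{-\int_0^\cdot r}X$ is a $\Q$-martingale. In a bounded market the
last two requirements are automatic. We call $u$ {\it solvent} if $X_T\ge0$.

Given $\mu>0$, the investor at time $t$ wishes to minimize
$$J(t,X_t;u)=\tfrac12\Var_t(X_T)-\mu X_t\,\E_t[X_T].$$
This is the model of \cite[Section 5]{HJZ} with $\mu_1=\mu$ and $\mu_2=0$. Solvency ensures that
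the weight $\mu X_t$ has the right sign.

\begin{definition}
An admissible strategy $u$ is an equilibrium if, for every $t\in[0,T)$, every bounded
$\cF_t$-measurable $v$ and every sequence $\varepsilon_n\downarrow0$,
$$\liminf_{n\to\infty}\frac{J(t,X_t;u+v\id_{[t,t+\varepsilon_n)})-J(t,X_t;u)}{\varepsilon_n}\ge0
\quad\mbox{a.s.}$$
\end{definition}

This is the definition of \cite{HJZ,HJZ2}. Boundedness of $v$ is no restriction, since the
inequality can be localized to $\{|v|\le k\}$. We use one result from those papers.

\begin{theorem}[{\cite[Theorem 5.4]{HJZ}, \cite[Theorem 5.1]{HJZ2}}]\label{known}
In a bounded market there is exactly one equilibrium for each $\mu>0$. It is a linear feedback of
wealth, and in particular it is solvent.
\end{theorem}

In a bounded market we write $m(\mu)=\E[X_T]/x_0$ for the expected gross return of this equilibrium.

\section{Characterization of Equilibrium Strategies}\label{charac}

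For an admissible $u$, put $Y_t=\E_t[X_T]$ and write $dY=Z\cdot dW$. For bounded markets the
next statement is the condition of \cite{HJZ,HJZ2}.

\begin{proposition}\label{foc}
An admissible $u$ is an equilibrium if and only if $Z=\mu X\theta$, $dt\otimes d\p$-a.e.
\end{proposition}

\begin{proof}
Let $\Gamma_s=e^{\int_s^Tr}$ and $\Xi=\Gamma(Z-\mu X\theta)$. A spike of length $\varepsilon$
changes $X_T$ by $\eta=\int_t^{t+\varepsilon}\Gamma_sv\cdot dW_s^\Q$. Hence it changes $J$ by
$$v\cdot\E_t\int_t^{t+\varepsilon}\Xi_s\,ds
+v\cdot\E_t\int_t^{t+\varepsilon}\Gamma_s\theta_s\,[Y_s-Y_t+\mu(X_s-X_t)]\,ds
+\tfrac12\Var_t(\eta).$$
The processes $X,Y$ are continuous and $\theta^*\sup_s(|X_s|+|Y_s|)$ is integrable, so the second
term is $o(\varepsilon)$ a.s. The third lies between $0$ and
$C|v|^2(\varepsilon+\varepsilon^2\E_t|\theta^*|^2)$. Thus $\Xi=0$ is sufficient.

Conversely, almost every $t$ is a Lebesgue point of $s\mapsto\Xi_s\in L^1(\p)$. At such a point
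$\varepsilon^{-1}\E_t\int_t^{t+\varepsilon}\Xi\,ds\to\Xi_t$ in $L^1$, hence a.s. along a sequence.
If $u$ is an equilibrium, then $v\cdot\Xi_t+C|v|^2\ge0$ for all rational vectors $v$. So $\Xi_t=0$.
\end{proof}

Our main object is the ratio $y=\mu X/Y$. It solves
\begin{equation}\label{bsde}
dy_t=\big[r_ty_t+y_t^2|\theta_t|^2+(1-y_t)\,\theta_t\cdot z_t\big]dt+z_t\cdot dW_t,\qquad y_T=\mu,
\end{equation}
where $\mu$ appears only in the terminal value. In the notation of \cite{HJZ}, $y=\Gamma^{(1)}/M$.

\begin{proposition}\label{ratio}
{\rm(i)} For a solvent equilibrium, $0<X\le Y$, the process $y=\mu X/Y$ solves (\ref{bsde}), and
\begin{equation}\label{recover}
Y=\frac{\mu x_0}{y_0}\,\cE(y\theta),\qquad X=\frac{yY}{\mu},\qquad u=\frac{Y}{\mu}\,(z+y^2\theta).
\end{equation}
{\rm(ii)} Let $(y,z)$ solve (\ref{bsde}) with $y>0$, and define $Y,X,u$ by (\ref{recover}). Then $X$
is the wealth process of $u$. If $u$ is admissible and $Y$ is a martingale, then $u$ is a solvent
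equilibrium with $\E[X_T]=\mu x_0/y_0$.
\end{proposition}

\begin{proof}
(i) We have $X_t=e^{-\int_t^Tr}\,\E^\Q_t[X_T]\ge0$ and $dY=\mu X\theta\cdot(dW^\Q-\theta\,dt)$.
So $Y$ is a nonnegative local supermartingale under $\Q$, which gives
$Y_t\ge\E^\Q_t[X_T]\ge X_t$. With the convention $0/0=0$ we get $0\le y\le\mu$ and
$dY=Yy\theta\cdot dW$. Hence $Y=Y_0\cE(y\theta)>0$. Then $X_T>0$, so $X>0$. It\^o's formula for
$\mu X/Y$ gives (\ref{bsde}) with $z=\mu u/Y-y^2\theta$.

(ii) It\^o's formula gives $d(yY)=ryY\,dt+Y(z+y^2\theta)\cdot dW^\Q$. Since $X_T=Y_T$ and
$dY=\mu X\theta\cdot dW$, Proposition \ref{foc} applies.
\end{proof}

With a solvent equilibrium we associate the positive processes
$$K_t=\exp\int_0^t\big(\theta\cdot z-r-y|\theta|^2\big)ds,\qquad \Lambda_t=K_t\,\cE_t(y\theta).$$

\begin{proposition}\label{linear}
Let $(X,Y,y)$ and $(\tilde X,\tilde Y,\tilde y)$ come from solvent equilibria in the same market,
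with parameters $\mu$ and $\tilde\mu$. Then $K\tilde Y(\tilde y-y)$ is a local martingale under $\Q$.
\end{proposition}

\begin{proof}
The $\Q$-drift of $\Delta=\tilde Y(\tilde y-y)=\tilde\mu\tilde X-y\tilde Y$ is
$$r\tilde\mu\tilde X+y\tilde\mu\tilde X|\theta|^2-\tilde Y\big(ry+y^2|\theta|^2-y\,\theta\cdot z\big)
-\tilde\mu\tilde X\,\theta\cdot z ,$$
which equals $(r+y|\theta|^2-\theta\cdot z)\Delta$.
\end{proof}

\section{The Critical Risk Tolerance}\label{critical}

\subsection{An Ansatz}

Proposition \ref{linear} suggests that $\partial y_0/\partial\mu=\E^\Q[\Lambda_T]$. To bound this
expectation, we look for $\varphi>0$ such that $\Lambda\varphi(y)$ is a $\Q$-supermartingale in every
market. Since $d\Lambda/\Lambda=(\theta\cdot z-r-2y|\theta|^2)dt+y\theta\cdot dW^\Q$, the $\Q$-drift of
$\Lambda\varphi(y)$ is $\Lambda$ times
\begin{equation}\label{drift}
r(y\varphi'-\varphi)+\tfrac12\varphi''|z|^2+\varphi\,\theta\cdot z-(2y\varphi-y^2\varphi')|\theta|^2 .
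\end{equation}
We ask that the quadratic form in $(\theta,z)$ be minus a perfect square. Written for
$\chi=\varphi/(2\varphi-y\varphi')$, this requirement is (\ref{chi}).

\subsection{Solution to Equation (\ref{chi})}

For $q=1-\chi$ the equation reads $yq'=-q+2q^2+\frac12y(1-q)^3$. The coefficient $-1$ of $q$ is not a
positive integer. By the Briot--Bouquet theorem \cite[Chapter 11]{Hi}, there is a unique solution that is
analytic near $0$ and vanishes there. It satisfies $\chi(y)=1-y/4+O(y^2)$. We continue it as long as
$\chi>0$. It cannot return to $1$, because $\chi'=-\frac12$ at any such point. Put
$$P_-(x)=\frac{3+8x^2}{45},\qquad P_+(x)=\frac{1+x^2+2x^3}{12}.$$

\begin{proposition}\label{barrier}
The function $\chi$ has a first zero $\mu^*\in[12,15]$, and
\begin{equation}\label{bounds}
P_-(\chi(y))<\frac{1-\chi(y)}{y}<P_+(\chi(y)),\qquad 0<y<\mu^*.
\end{equation}
\end{proposition}

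\begin{proof}
The inequalities hold near $0$, since $\frac{11}{45}<\frac14<\frac13$. Let $P$ be a polynomial. At a
point where $(1-\chi)/y=P(\chi)$ and $x=\chi\in(0,1)$, equation (\ref{chi}) gives
$$(1-x)\frac{d}{dy}\Big[\frac{1-\chi}{y}-P(\chi)\Big]
=xP\Big(\frac{x^2}2-2P\Big)+(1-x)P'\Big((1-2x)P+\frac{x^3}2\Big).$$
Let $h=x-\frac12$. For $P_-$ and $P_+$ the right side equals, respectively,
$$\frac{x}{4050}\Big[\frac54+15h+h^2(163-256h-104h^2)\Big],\qquad
-\frac{x^3}{72}\Big[\frac34-3h+h^2(17+8h-8h^2)\Big].$$
The first bracket is at least $\frac54+15h+163h^2>0$ for $h\le0$, and at least $\frac54$ for $h\ge0$.
The second is at least $\frac34-3h+11h^2>0$. So neither inequality in (\ref{bounds}) can fail for a
first time while $\chi>0$. The left one forces $y<15$, so $\chi$ has a first zero $\mu^*\le15$.
Letting $y\uparrow\mu^*$ in the right one gives $\mu^*\ge12$.
\end{proof}

From now on $\varphi$ is given by (\ref{phi}). The ratio $\varphi(y)/y$ decreases strictly from $1$,
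and (\ref{chi}) yields
\begin{equation}\label{phiode}
\frac{y\varphi'}{\varphi}=2-\frac1\chi,\qquad \varphi''=-\frac{\chi}{2y}\,\varphi .
\end{equation}
By the second equation $\varphi$ is smooth on $[0,\mu^*]$. The zero of $\chi$ is simple, as
$\chi'(\mu^*)=-1/\mu^*$, so $\varphi(\mu^*)=0$.

\begin{proposition}\label{super}
For a solvent equilibrium, and as long as $y<\mu^*$,
\begin{equation}\label{decomp}
\Lambda_t\varphi(y_t)=\varphi(y_0)\,L_t\,e^{-A_t},
\end{equation}
where $L=\cE^\Q(\beta)$, $\beta=y\theta+z\varphi'(y)/\varphi(y)$, and $A$ is the nondecreasing process
$$A_t=\int_0^t\Big[r\,\frac{1-\chi(y)}{\chi(y)}
+\frac{|y\theta-\frac12\chi(y)z|^2}{y\chi(y)}\Big]ds .$$
Moreover,
\begin{equation}\label{hdyn}
dy=\Big[ry+y^2|\theta|^2+\frac{\varphi'(y)}{\varphi(y)}|z|^2\Big]dt+z\cdot(dW^\Q-\beta\,dt).
\end{equation}
\end{proposition}

\begin{proof}
By (\ref{phiode}), the expression (\ref{drift}) equals $-\varphi(y)\,dA/dt$. The volatility of
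$\Lambda\varphi(y)$ is $\beta$. This gives (\ref{decomp}), and (\ref{hdyn}) is (\ref{bsde}) rewritten.
\end{proof}

\subsection{A Second Moment Inequality}

The next result serves only to show that the equilibria built in Section \ref{unbounded} have
finite variance.

\begin{proposition}\label{cert}
There are $\delta>0$ and a smooth function $w$ on $[0,\mu^*]$ with $w(0)=0$ such that
\begin{equation}\label{w}
w'-w^2+\chi\Big(1+\frac\chi2+\frac1y\Big)w-\frac{\chi^2}2\ \ge\ \delta\qquad\mbox{on }(0,\mu^*].
\end{equation}
\end{proposition}

\begin{proof}
For a small $c>0$, take $w=(1-\chi)H(\chi)$ with
$$H(x)=\frac{5+5x+27x^2+55x^3}{90(x+c)} .$$
In terms of $x=\chi$ and $P=(1-\chi)/y$, the left side of (\ref{w}) is
\begin{eqnarray*}
D(x,P)&=&\big[H-(1-x)H'\big]\big[(1-2x)P+\tfrac12x^3\big]-(1-x)^2H^2\\
&&+\,x(1+\tfrac12x)(1-x)H+xPH-\tfrac12x^2 .
\end{eqnarray*}
This is affine in $P$ with slope $(1-x)[H-(1-2x)H']$. By (\ref{bounds}), it suffices to show that
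$$90(x+c)^2[H-(1-2x)H']\qquad\mbox{and}\qquad 8100(x+c)^2D(x,P_-(x))$$
are positive on $[0,1]$. Both are polynomials in $(x,c)$, so we may check this at $c=0$. There they are
\begin{eqnarray*}
\Pi_1&=&5-5x-22x^2-29x^3+275x^4,\\
\Pi_2&=&5-60x+208x^2-32x^3-452x^4-474x^5+290x^6+3630x^7-3025x^8 .
\end{eqnarray*}
We have $\Pi_1=(2-5x+4x^2)+x^2(3-29x+71x^2)+(3-29x^2+204x^4)$, and all three brackets have negative
discriminant.

For $0\le x\le\frac15$ write
$$\Pi_2=5(1-6x)^2+x^2(28-32x-452x^2-474x^3+290x^4)+605x^7(6-5x).$$
The quartic decreases on this interval and equals $0.192$ at $\frac15$, so $\Pi_2>0$.
For $x=\frac15+h\in[\frac15,1]$, polynomial division gives the exact identity
\begin{eqnarray*}
\Pi_2&=&(1-7x+10x^2)^2\,(7.648975+16.623x+15.3025x^2-6.05x^3-30.25x^4)\\
&&+\,0.2464+h\,(2.97728-35.067075h+112.1545h^2).
\end{eqnarray*}
The quartic factor is at least $(39-37)x^2$, and the quadratic in $h$ has negative discriminant.
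Hence $\Pi_2>0$ here too.
\end{proof}

\section{Sensitivity When the Risk Premium Is Bounded}\label{bounded}

\subsection{The Derivative}

In a bounded market $m(\mu)=\mu/y_0$, by Theorem \ref{known} and Proposition \ref{ratio}.

\begin{proposition}\label{deriv}
In a bounded market $m$ is differentiable, and
\begin{equation}\label{elast}
\frac{\mu\,m'(\mu)}{m(\mu)}=1-m(\mu)\,\E^\Q[\Lambda_T].
\end{equation}
\end{proposition}

\begin{proof}
As $y$ and $\theta$ are bounded, It\^o's formula for $y^2$ shows that $\int z\cdot dW$ is a BMO
martingale. By the John--Nirenberg inequality \cite{Ka}, $\int_0^T|z|^2ds$ has an exponential
moment. So $\int_0^T|z|\,ds$ has all exponential moments. Therefore the suprema of $K$,
$\cE(-\theta)$, $\cE(\tilde y\theta)$ and of their reciprocals have moments of all orders, uniformly
for $\tilde\mu$ near $\mu$. The local martingale of Proposition \ref{linear} is thus a martingale:
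$$\tilde y_t-y_t=(\tilde\mu-\mu)\,\frac{\E^\Q_t[K_T\,\cE_T(\tilde y\theta)]}{K_t\,\cE_t(\tilde y\theta)} .$$
It follows that $\tilde y\to y$ in $L^2(dt\otimes d\p)$ as $\tilde\mu\to\mu$. Then
$\cE_T(\tilde y\theta)\to\cE_T(y\theta)$ in probability, and hence in every $L^p$, $p<\infty$. Taking
$t=0$ gives $\partial y_0/\partial\mu=\E^\Q[\Lambda_T]$, which is (\ref{elast}).
\end{proof}

\subsection{A Family of Markets}\label{family}

We construct markets by running (\ref{bsde}) forwards. Let $r=0$. Fix $0<a<y_0<b\le\mu$, a smooth
function $\vartheta$ on $[a,b]$, and a smooth clock $S$ on $[0,T/2)$ with $S(0)=0$ and $S'>0$.
The formula $\bar W_{S(t)}=\int_0^t\sqrt{S'}\,dW^1$ defines a Brownian motion. Let
\begin{equation}\label{xi}
d\xi_s=\big[\xi_s^2\vartheta(\xi_s)^2+(1-\xi_s)\vartheta(\xi_s)\big]ds+d\bar W_s,\qquad\xi_0=y_0,
\end{equation}
up to the exit time $\tau$ from $(a,b)$. With $e_1$ the first coordinate vector, put for $t<T/2$
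$$y_t=\xi_{S(t)\wedge\tau},\qquad z_t=\sqrt{S'(t)}\,\id_{\{S(t)<\tau\}}\,e_1,\qquad
\theta_t=\vartheta(y_t)\,z_t .$$
For $t\ge T/2$ put
$$\theta_t=\gamma e_1,\qquad z_t=0,\qquad \frac1{y_t}=\frac1\mu+\gamma^2(T-t),$$
where $\gamma\ge0$ is the bounded $\cF_{T/2}$-measurable variable that makes $y$ continuous at $T/2$.
Then $(y,z)$ solves (\ref{bsde}) with $a\le y\le\mu$. We call the two time intervals the first and
second phases.

\subsection{The Sharp Bound}

\begin{theorem}\label{main1}
{\rm(i)} Let $\mu<\mu^*$. In every bounded market, with $m=m(\mu)$,
\begin{equation}\label{sharp}
1-\frac{\mu}{\varphi(\mu)}\ <\ 1-\frac{m\,\varphi(\mu/m)}{\varphi(\mu)}\ \le\
\frac{\mu\,m'(\mu)}{m(\mu)}\ <\ 1 .
\end{equation}
{\rm(ii)} Let $\mu<\mu^*$ and $m>1$. Over the bounded markets with $r=0$ and $m(\mu)=m$, the infimum
of $\mu m'(\mu)/m(\mu)$ is $1-m\varphi(\mu/m)/\varphi(\mu)$. This number is negative.

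{\rm(iii)} Let $\mu\ge\mu^*$. Over the bounded markets with $r=0$, the infimum of
$\mu m'(\mu)/m(\mu)$ is $-\infty$.
\end{theorem}

\begin{proof}
(i) Here $y\le\mu<\mu^*$, so (\ref{decomp}) gives $0<\varphi(\mu)\E^\Q[\Lambda_T]\le\varphi(y_0)$.
Insert this in (\ref{elast}), and use $y_0=\mu/m$ and $\varphi(y_0)<y_0$.

(ii), (iii) In Section \ref{family} take $b<\mu^*$, $\vartheta(y)=\chi(y)/(2y)$ and $S(t)=2nt/T$.
Then $\theta$ and $z$ are bounded. By Proposition \ref{ratio}(ii), $(y,z)$ describes the equilibrium,
and $m(\mu)=\mu/y_0$.

In the second phase $d\log y=y|\theta|^2dt$, so
$\E^\Q_{T/2}[\Lambda_T]=\Lambda_{T/2}\,(y_{T/2}/\mu)^2$. In the first phase $A=0$ and $\beta$ is
bounded. Let $d\hat\Q=L_{T/2}\,d\Q$. By (\ref{decomp}),
$$\E^\Q[\Lambda_T]\ \ge\ \frac{b^2}{\mu^2}\,\frac{\varphi(y_0)}{\varphi(b)}\;
\hat\Q(\tau<n,\ \xi_\tau=b).$$
By (\ref{hdyn}), under $\hat\Q$ the diffusion $\xi$ has unit volatility and drift
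$\chi^2/4+\varphi'/\varphi$. Its scale density $\varphi(y)^{-2}\exp(-\frac12\int_0^y\chi^2)$ is not
integrable at $0$. So the probability tends to $1$ when first $n\to\infty$ and then $a\downarrow0$.
Over bounded markets with $r=0$ and the given $y_0$, we conclude that
$$\sup\,\E^\Q[\Lambda_T]\ \ge\ \frac{b^2\varphi(y_0)}{\mu^2\varphi(b)} .$$
If $\mu<\mu^*$, take $b=\mu$ and $y_0=\mu/m$. The resulting infimum is negative because
$\varphi(y)/y$ decreases strictly. If $\mu\ge\mu^*$, take $y_0=1$ and let $b\uparrow\mu^*$.
\end{proof}

\begin{remark}
{\rm Integrating (\ref{sharp}) compares two investors in any bounded market. For
$\mu<\tilde\mu<\mu^*$,
$$\frac{\tilde\mu}{\mu}\exp\Big(-\int_\mu^{\tilde\mu}\frac{ds}{\varphi(s)}\Big)
<\frac{m(\tilde\mu)}{m(\mu)}<\frac{\tilde\mu}{\mu}.$$
If $r=0$ and $\theta$ is deterministic, then $m=1+\mu\int_0^T|\theta|^2ds$ and the elasticity is
$1-1/m$. So the constant $1$ in (\ref{sharp}) is optimal, and the negative elasticities come from the
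randomness of $\theta$. In the extremal markets, bad news in the first phase is followed by a high
risk premium in the second.}
\end{remark}

\section{Uniqueness When the Risk Premium Is Unbounded}\label{unbounded}

\subsection{Below the Critical Value}

\begin{proposition}\label{unique}
If $\mu<\mu^*$, every market has at most one solvent equilibrium.
\end{proposition}

\begin{proof}
The condition in Proposition \ref{foc} is linear, so the average of two solvent equilibria is a solvent
equilibrium. Let $X,Y,y,z,K,L$ belong to the average, and let $\tilde X,\tilde Y,\tilde y$ belong to
either of the two. Then $0<\tilde X\le2X$ and $0<\tilde Y\le2Y$. By Proposition \ref{linear},
$N=K(\mu\tilde X-y\tilde Y)$ is a $\Q$-local martingale, and $N_T=0$. Since
$y\le\mu\varphi(y)/\varphi(\mu)$, (\ref{decomp}) gives a constant $C$ with
\begin{equation}\label{dom}
|N|\le2KYy\le CL .
\end{equation}

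We claim that $L$ is a $\Q$-martingale. Let $\tau_n$ be the first time at which $y\le1/n$ or
$\int_0^t(|\theta|^2+|z|^2)ds\ge n$, capped at $T$. Almost surely $\tau_n=T$ for large $n$. The
measure $d\Q_n=L_{\tau_n}d\Q$ is a probability. Consider
$$F(y)=-\int_y^\mu\frac{s\,ds}{\varphi(s)^2}\le0,\qquad\mbox{for which}\quad F'\ge\frac1\mu,\qquad
\frac{\varphi'}{\varphi}F'+\frac12F''=\frac1{2\varphi^2}.$$
It\^o's formula under $\Q_n$, with (\ref{hdyn}), yields
$$\E^{\Q_n}\int_0^{\tau_n}\Big(\frac{y^2|\theta|^2}{\mu}+\frac{|z|^2}{2\varphi(y)^2}\Big)ds\le-F(y_0).$$
As $\varphi'$ is bounded, the entropies
$\E^\Q[L_{\tau_n}\log L_{\tau_n}]=\frac12\E^{\Q_n}\int_0^{\tau_n}|\beta|^2ds$ are bounded in $n$.
So $(L_{\tau_n})$ is uniformly integrable and $\E^\Q[L_T]=1$. This proves the claim.

By (\ref{dom}), $N$ is a martingale. Hence $N=0$ and $\tilde y=y$. By (\ref{recover}), both
equilibria coincide with their average.
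\end{proof}

\subsection{Above the Critical Value}

In the markets of Section \ref{family} we look for a second solution of (\ref{bsde}) of the form
$f(y)$ during the first phase. By It\^o's formula, the pair $(f(y),f'(y)z)$ has the required dynamics if
\begin{equation}\label{feq}
\tfrac12f''+(f-y)f'\,\vartheta-(f^2-y^2f')\,\vartheta^2=0\qquad\mbox{on }[a,b].
\end{equation}

\begin{proposition}\label{twin}
For each $\delta_0>0$ there are $\lambda\in(1,1+\delta_0)$, a number $a$ with $0<a<b:=\lambda\mu^*$,
and smooth functions $f,\vartheta$ on $[a,b]$ that satisfy (\ref{feq}) and the following.
\begin{itemize}
\item[(i)] $f$ is increasing, $f(a)=a$, $f(b)=b$, and $f(y)>y$ on $(a,b)$.
\item[(ii)] Both $y\vartheta(y)$ and $f(y)\vartheta(y)$ are within $\delta_0$ of
$\frac12\chi(y/\lambda)$ on $[a,b]$.
\end{itemize}
\end{proposition}

\begin{proof}
Fix $\lambda\in(1,1+\delta_0)$. Choose $k\in(0,\frac12)$ with $\frac12-k<\delta_0$ and
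$4\lambda k(1-k)>1$. On $(0,b]$ put $\chi_\lambda(y)=\chi(y/\lambda)$,
$\varphi_\lambda(y)=\varphi(y/\lambda)$ and $\vartheta_0=k\chi_\lambda/y$. The linearization of
(\ref{feq}) at $f(y)=y$, $\vartheta=\vartheta_0$ is
$$\cL\psi=\tfrac12\psi''+\psi\vartheta_0-(2y\psi-y^2\psi')\vartheta_0^2 .$$
By (\ref{phiode}),
$$\cL\varphi_\lambda=\Big(k-k^2-\frac1{4\lambda}\Big)\frac{\chi_\lambda\varphi_\lambda}{y}>0
\qquad\mbox{on }(0,b).$$

Let $\psi$ solve $\cL\psi=0$ with $\psi(b)=0$ and $\psi'(b)=-1$. Set
$p(y)=\exp(2k^2\int_0^y\chi_\lambda^2)$ and $\omega=p\,(\psi'\varphi_\lambda-\psi\varphi_\lambda')$.
Then $\omega(b)=0$ and $\omega'=-2p\,\psi\,\cL\varphi_\lambda$. So $\omega$ is positive and decreasing
on any interval $(y_1,b)$ on which $\psi>0$. If $\psi$ were positive on all of $(0,b)$, then
$(\psi/\varphi_\lambda)'=\omega/(p\varphi_\lambda^2)$ would exceed a positive multiple of $y^{-2}$ near
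$0$. This would force $\psi/\varphi_\lambda\to-\infty$, which is absurd. Hence $\psi$ has a largest
zero $a\in(0,b)$, with $\psi>0$ on $(a,b)$ and $\omega>0$ on $[a,b)$.

We take $f=y+\varepsilon\psi$, which satisfies (i) for small $\varepsilon>0$, and we seek
$\vartheta=(1+\nu)\vartheta_0$. Let $B=2y\psi-y^2\psi'$ and $R=\psi/\vartheta_0$. Both $\psi$ and
$\vartheta_0$ have a simple zero at $b$. So $R$ is smooth and nonnegative on $[a,b]$, with $R(b)>0$.
Divide (\ref{feq}) by $\varepsilon$, subtract $\cL\psi=0$, and divide by $\vartheta_0^2$. The result is
\begin{equation}\label{nu}
(R-2B)\nu-B\nu^2+\varepsilon(1+\nu)\big[R\psi'-(1+\nu)\psi^2\big]=0 .
\end{equation}
By (\ref{phiode}) we have $B=kR-y^2\omega/(p\varphi_\lambda)$ on $[a,b)$. Therefore
$$R-2B=(1-2k)R+\frac{2y^2\omega}{p\varphi_\lambda}>0\qquad\mbox{on }[a,b),$$
and $R-2B\ge(1-2k)R>0$ at $b$. By the implicit function theorem on the compact interval $[a,b]$,
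equation (\ref{nu}) has a smooth solution $\nu$ that tends to $0$ uniformly as
$\varepsilon\downarrow0$. Then $y\vartheta$ and $f\vartheta$ both tend uniformly to $k\chi_\lambda$,
which gives (ii).
\end{proof}

\subsection{The Dichotomy}

\begin{theorem}\label{main2}
{\rm(i)} If $\mu<\mu^*$, every market satisfying (\ref{H}) has at most one solvent equilibrium.

{\rm(ii)} If $\mu>\mu^*$, then for every $T>0$ and $d\ge1$ there is a market satisfying (\ref{H})
that has a continuum of solvent equilibria with distinct expected terminal wealths. In this market
$r=0$ and $\E[e^{c\theta^*}]<\infty$ for some $c>0$.
\end{theorem}

\begin{proof}
Part (i) is Proposition \ref{unique}. For (ii), take $\lambda,a,b,f,\vartheta$ from
Proposition \ref{twin}, with $\delta_0$ so small that $b\le\mu$. A further restriction on $\delta_0$
is made in Step 2. Use the construction of Section \ref{family} with any $y_0\in(a,b)$ and the
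unbounded clock $S(t)=2t/(T-2t)$.

{\it Step 1: the market and the two solutions.} A diffusion with unit volatility and bounded drift
leaves $(a,b)$ at a time that has an exponential moment. Since $S'=2(1+S)^2/T$, we get
$\theta^*\le C(1+\tau)$. So $\theta^*$ has an exponential moment.

We also use the following fact. If $\alpha$ is smooth on $[a,b]$, the stochastic exponential of
$\int_0^{\cdot\wedge\tau}\alpha(\xi)\,d\bar W$ is uniformly integrable. Indeed, by Girsanov's theorem,
the expectation of its terminal value on $\{\tau\le n\}$ is the probability of exit by time $n$ when
$\alpha$ is added to the drift in (\ref{xi}). This probability tends to $1$. Taking
$\alpha=-\vartheta$, and recalling that $\gamma$ is bounded, we obtain (\ref{H}).

Let $(\tilde y,\tilde z)=(f(y),f'(y)z)$ in the first phase and $(\tilde y,\tilde z)=(y,z)$ in the
second. Almost surely $y$ is absorbed at $a$ or $b$ before time $T/2$, and $f$ fixes both points. So
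$\tilde y$ is continuous. By (\ref{feq}) it solves (\ref{bsde}), and $\tilde y_0>y_0$.

{\it Step 2: admissibility.} Take either solution and define $Y,X,u$ by (\ref{recover}). All
coefficients are bounded in the second phase, so only the first needs attention. We describe it in the
time scale of $\xi$. Put $g(y)=y\vartheta(y)$. Then $dY=Y\hat g(\xi)\,d\bar W$ up to $\tau$, where
$\hat g=g$ for the first solution and $\hat g=f\vartheta$ for the second.

The product $\cE(-\theta)X$ is a positive local martingale whose volatility is a smooth function of
$\xi$. By the fact in Step 1 it is a martingale, so $X$ is a $\Q$-martingale.

Let $w$ be as in Proposition \ref{cert}, and put $V(y)=\exp(-\int_0^yw(s/\lambda)\,ds)$. The drift of
$V(\xi)Y^2$ is $-\frac12V(\xi)Y^2$ times
\begin{equation}\label{G}
\frac{w'}{\lambda}-w^2+2w\Big(g^2-g+\frac g\xi+2\hat g\Big)-2\hat g^2 ,
\end{equation}
where $w,w'$ are evaluated at $\xi/\lambda$ and $g,\hat g$ at $\xi$. For $\lambda=1$ and
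$g=\hat g=\chi/2$, this is the left side of (\ref{w}). The functions $w$, $w'$ and $w(y)/y$ are
bounded. So, by Proposition \ref{twin}(ii), the expression (\ref{G}) is at least $\delta/2$ once
$\delta_0$ is below a constant that depends only on $w$ and $\delta$. We choose $\delta_0$ in this way.

Localization now gives $\E\int_0^\tau Y^2ds<\infty$. Hence $Y$ is a square integrable martingale.
Since $0<X\le Y$, we have $\E\sup_tX_t^2<\infty$. By (\ref{recover}),
$\E\int_0^{T/2}|u|^2dt\le C\,\E\int_0^\tau Y^2ds<\infty$. Thus $u$ is admissible.

{\it Step 3: conclusion.} By Proposition \ref{ratio}(ii), the two solutions give solvent equilibria
with expected terminal wealths $\mu x_0/y_0$ and $\mu x_0/f(y_0)$. These are different. By
Proposition \ref{foc}, every convex combination of the two is a solvent equilibrium.
\end{proof}

\begin{remark}
{\rm An Ornstein--Uhlenbeck risk premium driven by $W$ satisfies (\ref{H}) for all values of its
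parameters, because it is bounded by an affine function of $\sup_{s\le t}|W_s|$ (Bene\v{s}'s
condition). For $\mu<12$ such a market therefore has at most one solvent equilibrium on any horizon.
Theorem \ref{main2}(i) does not assert that an equilibrium exists.}
\end{remark}

\section{Concluding Remarks}\label{concl}

Below $\mu^*$ the expected return need not increase with risk tolerance, but its dependence on $\mu$ is
controlled uniformly over all bounded markets. Above $\mu^*$ this control is lost, and uniqueness is
lost with it once the risk premium may be unbounded.

Several questions remain. At $\mu=\mu^*$ the elasticity is already unbounded, but we do not know
whether solvent equilibria are unique. For unbounded risk premia we have not addressed existence,
nor equilibria whose wealth changes sign. Finally, the constant $\mu^*$ belongs to the open-loop
definition. It would be interesting to know whether the feedback equilibria of \cite{BMZ} have a
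critical value of their own when the risk premium is random.

\end{document}
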